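# Semirandom Thresholds for Community Detection with Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic block model with two symmetric communities and edge probabilities $af/n$ and $bf/n$, where $a>b>0$ are known constants and $f=f(n)\to\infty$. Only a proportion $\gamma$ of the columns of the adjacency matrix is observed. Yun, Lelarge and Proutiere showed that the observed nodes can be clustered accurately once $\gamma\gg f^{-2}$. We determine how much of this result survives "helpful" changes, made by an adversary who knows the communities and the set of observed columns.

If the adversary may only delete edges between communities, the threshold is of order $f^{-k/(k-1)}$, where $k$ is the least integer with $(b/a)^{\lfloor k/2\rfloor}+(b/a)^{\lceil k/2\rceil}<1$. The exponent thus takes infinitely many values, and it remains $2$ exactly when $a>2b$. If the adversary may add edges inside communities, with or without deletions, there is a sharp threshold at $\gamma f=c^\star$, where $c^\star>0$ solves $\cosh(ac^\star/2)=e^{bc^\star/2}$. Below it, no algorithm has a smaller limiting expected error than random guessing, and above it, some algorithm does. These thresholds are information-theoretic. For deletions with $a/b>(1+\sqrt5)/2$, we also reach the threshold in polynomial time.

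## 1 Introduction

A large network is often known only through the contact lists of a small sample of its nodes. The same situation arises when the columns of an adjacency matrix are streamed, and a block of them has to be clustered before the next one is read. It is then important to know how small the sample can be.

Yun, Lelarge and Proutiere [15] answered this question for the Stochastic Block Model (SBM) with average degree of order $f$. Call the sampled nodes *green*, the others *red*, and let $\gamma$ be the proportion of green nodes. Accurate classification of the red nodes requires $\gamma\gg 1/f$, but the green nodes can be classified as soon as $\gamma\gg 1/f^2$. The gain comes from *indirect edges*, that is, pairs of green nodes with a common red neighbor, and the streaming algorithms of [15] are built on it. The same gain appears in the unbalanced bipartite SBM [6, 7, 3], whose sharp threshold was found by Florescu and Perkins [7].

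A standard way of strengthening a result about the SBM is to prove it in the semirandom model [2, 5]. There, a *monotone* adversary may add edges inside communities and delete edges between them. When the whole graph is observed, this costs little. Moitra, Perry and Wein [11] showed that such changes can move the threshold for beating random guessing. They also showed that semidefinite programming still succeeds within a constant factor of it, and further guarantees appear in [10, 9]. The exact semirandom threshold and the optimal adversary are left open in [11].

We show that with partial information the cost can be polynomial in $f$, and we compute it for two symmetric communities. Our adversary knows which columns are observed. For example, let $a=2$ and $b=1$. Without an adversary, the threshold for $\gamma$ is of order $f^{-2}$. With deletions it is of order $f^{-3/2}$. With additions, the threshold for beating random guessing in expectation is $(1.218\ldots)/f$, whether or not deletions are also allowed.

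For deletions, we obtain a staircase of exponents $2,\frac32,\frac43,\ldots$, indexed by an integer $k$ that depends on $a/b$. The adversary can make red nodes with fewer than $k$ green neighbors useless, whereas those with exactly $k$ suffice for accurate clustering. When $a\le 2b$, indirect edges must therefore be replaced by indirect hyperedges.

For additions, we find the exact constant and an adversary that attains it. Below the threshold, this adversary makes the edges between green and red nodes independent of the green labels, except on an event of vanishing probability. In particular, the whole range $f^{-2}\ll\gamma\ll f^{-1}$ of [15] is lost. Above the threshold, an exhaustive search beats random guessing against every monotone adversary.

The closest earlier construction is that of [11]. It deletes both edges at some nodes of degree two whose neighbors both lie in the other community, and the ratio $a/b=2$ already appears there. Our deleting adversary extends this move to neighborhoods of every size. We are not aware of earlier work on the resulting exponents or on the constant $c^\star$. Other borrowed techniques are credited where they are used.

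## 2 Models and Problem Formulation

Each node $v$ in a set $V$ of size $n$ has a label $\sigma_v\in\{-1,+1\}$. We take the labels independent and uniform, as in [11, 13], whereas [15] fixes the cluster sizes. Given the labels, pairs of distinct nodes are joined independently, with probability $p=af/n$ if their labels agree and $q=bf/n$ otherwise. An edge of the second kind is a *cross edge*. The constants satisfy $a>b>0$, and we put $\rho=b/a$. Let $A$ be the adjacency matrix.

The set $V^{(g)}$ of green nodes is a uniformly random set of size $m=\gamma n$. The set $V^{(r)}$ of red nodes is its complement, of size $N=n-m$. Throughout, $f\to\infty$ and $m\to\infty$.

An adversary sees the labels, $A$ and $V^{(g)}$, and produces a symmetric matrix $\tilde A$. A *deleting* adversary may only remove cross edges. An *adding* adversary may only join nodes with equal labels. A *monotone* adversary may do both.

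The algorithm knows $a,b,f$ and observes the green columns of $\tilde A$. It does not know the adversary. It returns $\hat\sigma\in\{-1,+1\}^{V^{(g)}}$, and its error is the proportion of misclassified green nodes, up to a global sign:
$$\varepsilon=\frac12-\frac1{2m}\Big|\sum_{v\in V^{(g)}}\hat\sigma_v\sigma_v\Big|.$$
Against a class of adversaries, an algorithm is *asymptotically accurate* if $\sup\mathbb E[\varepsilon]\to0$. It *beats random guessing* if $\limsup_n\sup\mathbb E[\varepsilon]<1/2$. Both suprema are over the class.

For a red node $w$, let $O_w$ and $S_w$ be its sets of green neighbors in $A$ and in $\tilde A$. We call $w$ *pure* if every node of $O_w$ has label $\sigma_w$. Given a labeling $\tau$ of the green nodes, a set $S$ is *$\tau$-monochromatic* if $\tau$ is constant on it. This includes the empty set. It is *$\tau$-even* if $\tau$ splits it into parts of sizes $\lfloor|S|/2\rfloor$ and $\lceil|S|/2\rceil$.

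**Problem 1. Clustering under deletions.** Find the order of $\gamma$ needed to classify the green nodes against deleting adversaries.

**Problem 2. Clustering under additions.** Find the value of $\gamma$ above which random guessing can be beaten against adding adversaries, and against monotone adversaries.

## 3 Clustering under Deletions

Define
$$s_j=\rho^{\lfloor j/2\rfloor}+\rho^{\lceil j/2\rceil},\qquad k=\min\{j\ge1: s_j<1\}.$$
The sequence $(s_j)$ decreases strictly to $0$ and $s_1>1$. Hence $k$ is finite and at least $2$.

### 3.1 Necessary Condition

**Theorem 1.** *Assume that $\gamma^{k-1}f^k\to0$. Then there is a deleting adversary under which every algorithm has $\mathbb E[\varepsilon]\to1/2$.*

The value of $k$ can be understood as follows. Let $\gamma f$ be small, and let $S$ be a set of $j\ge1$ green nodes of which $i$ are positive. A red node has neighborhood $S$ with probability close to $\frac12p^j(\rho^i+\rho^{j-i})$. The adversary can lower this probability, but it cannot touch pure nodes. For monochromatic sets it therefore cannot go much below $\frac12p^j$. The rarest sets are the even ones, with probability close to $\frac12p^js_j$.

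So all sets of size $j$ can be brought to a common level precisely when $s_j\ge1$. The first size at which this fails is $k$, and a green node lies in about $\gamma^{k-1}f^k$ neighborhoods of that size.

### 3.2 Algorithms

Our algorithm counts the red nodes attached to each set of $k$ green nodes. It relies on two facts: monochromatic sets remain frequent, and even sets remain rare. It selects the labeling that violates these facts least, in the manner of the minimum distance estimators of Yatracos [14]. When $\gamma$ is large, it uses the edges between green nodes instead.

> **Algorithm 1. Minimum distance with indirect hyperedges**
>
> 1. If $\gamma\ge f^{-1/2}$ (*direct case*), set $\ell=2$, $h=p$, $s=\rho$, and $H(\{u,v\})=\tilde A_{uv}$ for green $u\ne v$.
> 2. Otherwise (*indirect case*), let $f'=\min\{f,\gamma^{-1+1/(2k)}\}$, and keep each green–red edge independently with probability $f'/f$. Set $\ell=k$, $h=\frac N2(af'/n)^k$ and $s=s_k$. For each set $S$ of $k$ green nodes, let $H(S)$ be the number of red nodes whose remaining green neighborhood is exactly $S$.
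> 3. Let $T(\tau,\tau')$ be the family of $\ell$-subsets of $V^{(g)}$ that are $\tau$-monochromatic and $\tau'$-even. Write $H(T)=\sum_{S\in T}H(S)$.
> 4. **Output** a labeling $\tau$ that minimizes
> $$\Delta(\tau)=\max_{\tau'}\max\Big\{h|T(\tau,\tau')|-H(T(\tau,\tau')),\ \ H(T(\tau',\tau))-sh|T(\tau',\tau)|\Big\}.$$

**Theorem 2.** *Assume that $\gamma^{k-1}f^k\to\infty$. Then Algorithm 1 is asymptotically accurate against deleting adversaries.*

Step 4 is an exhaustive search. When $k\le3$, it can be replaced by a semidefinite program (Algorithm 3 in Appendix A).

**Proposition 3.** *Assume that $a/b>(1+\sqrt5)/2$ and $\gamma^{k-1}f^k\to\infty$. Then Algorithm 3 runs in polynomial time and is asymptotically accurate against deleting adversaries.*

Theorems 1 and 2 settle Problem 1. Every $k\ge2$ occurs, and the first steps of the staircase are as follows.

| $a/b$ | $k$ | Order of the threshold for $\gamma$ |
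|---|---|---|
| $(2,\infty)$ | 2 | $f^{-2}$ |
| $(\frac{1+\sqrt5}2,\,2]$ | 3 | $f^{-3/2}$ |
| $(\sqrt2,\,\frac{1+\sqrt5}2]$ | 4 | $f^{-4/3}$ |
| $(1.3247\ldots,\,\sqrt2]$ | 5 | $f^{-5/4}$ |

## 4 Clustering under Additions

The function $x\mapsto(\log\cosh x)/x$ increases continuously and strictly from $0$ to $1$ on $(0,\infty)$. There is thus a unique $c^\star>0$ with
$$\cosh(ac^\star/2)=e^{bc^\star/2}.$$

### 4.1 Necessary Condition

**Theorem 4.** *Assume that $\gamma f\to c$ with $0\le c<c^\star$. Then there is an adding adversary under which every algorithm has $\mathbb E[\varepsilon]\to1/2$.*

The adversary treats the red nodes independently of one another. Its output is distributed as if each red node tossed a biased coin, and then either had no green neighbor or joined each green node independently with probability $p$. The green labels play no part in this description. The difficulty is to reach this distribution exactly, without removing any edge, for all $c<c^\star$. We do so by constructing a random tournament on the positive integers with prescribed mean scores (Lemma 9).

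### 4.2 Algorithm

Suppose now that $\gamma f\to c\in(c^\star,\infty)$, and let $\alpha=ac/2$ and $\beta=bc/2$. Define
$$\pi_j=e^{-\alpha-\beta}\frac{\alpha^j}{j!},\qquad\theta_0=1,\qquad\theta_j=2^{1-j}\quad(j\ge1).$$
A proportion close to $\pi_j$ of the red nodes are pure with $j$ green neighbors. Their neighborhoods stay monochromatic under the true labels, whatever the adversary does. Under an unrelated labeling, at most about a proportion $\theta_j$ of them are monochromatic. The relevant quantity turns out to be
$$\sum_{j\ge0}\frac{\pi_j}{\theta_j}=e^{-\alpha-\beta}\Big(1+\frac{e^{2\alpha}-1}2\Big)=e^{-\beta}\cosh\alpha,$$
which exceeds $1$ because $c>c^\star$. We can therefore fix an integer $L$ and constants $\eta,\delta\in(0,1)$ such that
$$\frac{1-\eta}{1+\eta}\sum_{j=0}^L\frac{\pi_j}{\theta_j}>1,\qquad(1+3\delta)^L\le1+\frac\eta2.\tag{1}$$

A labeling $\tau$ is *balanced* if $|\sum_v\tau_v|\le\delta m$. Two labelings are *unrelated* if $|\sum_v\tau_v\tau'_v|\le\delta m$. A balanced labeling $\tau$ is *certified* if there are disjoint sets $R_0,\ldots,R_L\subset V^{(r)}$ such that, for every $j$:

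- **(C1)** $|R_j|\ge(1-\eta)\pi_jN$, and $S_w$ is $\tau$-monochromatic for all $w\in R_j$.
- **(C2)** For every balanced $\tau'$ unrelated to $\tau$, the set $S_w$ is $\tau'$-monochromatic for at most $(1+\eta)\theta_j|R_j|$ nodes $w\in R_j$.

Wrong labelings may be certified too. As in list-decodable learning [4], we only aim for a short list of candidates.

> **Algorithm 2. Selection among certified labelings**
>
> 1. Find, by exhaustive search, a maximal family of pairwise unrelated certified labelings.
> 2. **Output** a uniformly random member of the family, or any labeling if it is empty.

**Theorem 5.** *Assume that $\gamma f\to c$ with $c^\star<c<\infty$. Then Algorithm 2 beats random guessing against monotone adversaries. More precisely, there is a constant $J_0=J_0(a,b,c)$ such that the family has at most $J_0$ members, and with probability $1-o(1)$ one of them has error at most $(1-\delta)/2$. Hence, uniformly over the adversary,*
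$$\mathbb E[\varepsilon]\le\frac12-\frac{\delta}{2J_0}+o(1).$$

For both adding and monotone adversaries, there are thus three regimes.

(a) If $\gamma f\to c<c^\star$, random guessing cannot be beaten.

(b) If $\gamma f\to c\in(c^\star,\infty)$, random guessing can be beaten in expectation.

(c) If $\gamma f\to\infty$, the edges between green nodes already allow accurate clustering. This is known [10, 9], and it also follows from the direct case of Theorem 2.

**Remark 6.** Algorithm 2 and the indirect case of Algorithm 1 use only green–red edges, and the indirect case works whenever $\gamma\to0$. For $\gamma\to0$, our thresholds therefore also hold in the bipartite SBM, where edges between green nodes are not observed.

**Remark 7.** Let the columns arrive in a random order known to the adversary. Consider an algorithm that labels the first $B\to\infty$ nodes after reading only their columns. By Theorem 4, it needs $B\ge(c^\star-o(1))n/f$ to beat random guessing on these nodes, however much memory it has. For $f\le n^{1/3}$ and $O(n)$ memory, the streaming algorithms of [15] use blocks of size $O(n/(f\log n))$. An adding adversary can thus reduce their clustering of the first block to a random guess.

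## 5 Conclusion

For two symmetric communities, we have determined how far the threshold $\gamma\asymp f^{-2}$ of [15] extends to semirandom networks. It survives deletions only when $a>2b$, and otherwise moves to $f^{-k/(k-1)}$ for an explicit $k\ge3$. It never survives additions, under which the threshold for beating random guessing is exactly $c^\star/f$.

We do not know whether Theorem 5, or Theorem 2 for $k\ge4$, can be achieved in polynomial time. Our lower bounds also use the adversary's knowledge of the sample, and we leave open the case of an adversary who acts before the sample is drawn.

## A Algorithms

For $\ell\in\{2,3\}$, an $\ell$-set $S$ of green nodes and a symmetric matrix $X$ indexed by $V^{(g)}$, let
$$g_S(X)=2^{1-\ell}\Big(1+\sum_{u<v,\ u,v\in S}X_{uv}\Big).$$
Then $g_S(\tau\tau^T)$ equals $1$ if $S$ is $\tau$-monochromatic, and $0$ otherwise.

> **Algorithm 3. Semidefinite version, for $k\le3$**
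>
> 1. Compute $\ell,h,s,H$ as in Steps 1 and 2 of Algorithm 1.
> 2. Among positive semidefinite $X$ with unit diagonal and $g_S(X)\ge0$ for all $S$, find $\hat X$ that maximizes, up to an additive error of $1$,
> $$\sum_S\Big(H(S)-\frac{1+s}2h\Big)g_S(X).$$
> 3. **Output** the signs of a uniformly random row of $\hat X$.

## B Proofs

From now on, $\sigma$ denotes the vector of green labels, and $G_+,G_-$ are the two green clusters. Logarithms are natural, and "w.h.p." means with probability tending to one.

### B.1 Proof of Theorem 1

**Preliminaries.** Let $\mu=mp=a\gamma f$. Since $f(\gamma f)^{k-1}\to0$ and $f\to\infty$, we have $\mu\to0$.

Condition on $\sigma$. The pairs $(\sigma_w,O_w)$, $w\in V^{(r)}$, are i.i.d., and independent of the edges between green nodes. Let $S$ have $j\ge1$ elements, of which $i$ are in $G_+$. Given $\sigma_w$, the probability that $w$ has no green neighbor outside $S$ lies in $[1-\mu,1]$. Hence
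$$(1-\mu)\frac{p^j}2(\rho^i+\rho^{j-i})\le\mathbb P(O_w=S)\le\frac{p^j}2(\rho^i+\rho^{j-i}).\tag{2}$$
By convexity, $\rho^i+\rho^{j-i}\ge s_j$.

**Step 1. The adversary.** Edges between green nodes are unchanged, and so are the edges at pure red nodes. An impure red node with $O_w=S$ is left unchanged with probability $\kappa(S)$. Otherwise it loses all its cross edges to green nodes, so that $S_w$ is a proper subset of $S$. These choices are independent. Let $\nu_\sigma$ be the resulting law of $S_w$.

We define $\kappa(S)$ in decreasing order of $j=|S|\ge1$. We have
$$\nu_\sigma(S)=F(S)+\kappa(S)\,\mathbb P(O_w=S,\ w\text{ impure}),$$
where $F(S)$ is the probability that $S_w=S$ and that $w$ has no cross edge left to a green node. This probability involves $\kappa$ only on proper supersets of $S$.

The event defining $F(S)$ requires $w$ to share the label of all nodes of $S$, and to be adjacent to all of them in $A$. Thus $F(S)\le p^j/2$. We can therefore let $\kappa(S)$ be the largest number in $[0,1]$ for which $\nu_\sigma(S)\le p^j/2$. If $\kappa(S)=1$, then $\nu_\sigma(S)\ge\mathbb P(O_w=S)$. Otherwise $\nu_\sigma(S)=p^j/2$. By (2),
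$$\frac{p^j}2\min\{1,(1-\mu)s_j\}\le\nu_\sigma(S)\le\frac{p^j}2.\tag{3}$$

**Step 2. The remaining information.** Let $\nu_0(S)=p^{|S|}/2$ for $S\ne\emptyset$, and let
$$\nu_0(\emptyset)=1-\tfrac12\big((1+p)^m-1\big)=1-o(1).$$
This probability distribution does not depend on $\sigma$.

For $1\le j\le k-2$ we have $s_j>1$. So for large $n$, (3) gives $\nu_\sigma=\nu_0$ on sets of these sizes. On sets of size $k-1$, it gives $\nu_\sigma\ge(1-\mu)\nu_0$. The sets of size $j$ have total $\nu_0$-mass at most $\mu^j$. Therefore
$$0\le\nu_\sigma(\emptyset)-\nu_0(\emptyset)\le\mu\cdot\mu^{k-1}+\sum_{j\ge k}\mu^j=O(\mu^k).$$
Since $\nu_\sigma\le\nu_0$ on nonempty sets, we get, uniformly in $\sigma$,
$$\mathrm{KL}(\nu_\sigma\|\nu_0)\le\nu_\sigma(\emptyset)\log\frac{\nu_\sigma(\emptyset)}{\nu_0(\emptyset)}=O(\mu^k).$$

Let $Q$ be the law of the observations when the $S_w$ are i.i.d. with law $\nu_0$, and green pairs are joined independently with probability $q$. Each green pair contributes at most $(p-q)^2/(q(1-q))=O(p)$ to the divergence from $Q$. The mutual information $I$ between $\sigma$ and the observations is at most the average over $\sigma$ of this divergence. Hence
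$$I=O(n\mu^k+m^2p)=m\cdot O(\gamma^{k-1}f^k+\mu)=o(m).$$

**Step 3. Conclusion.** As in [15], we finish with a Fano-type bound. Fix $t>0$. If $\hat\sigma$ were independent of $\sigma$, Hoeffding's inequality would bound the probability of $\{\varepsilon\le1/2-t\}$ by $2e^{-2t^2m}$. The data processing inequality, applied to the indicator of this event, gives
$$\mathbb P(\varepsilon\le1/2-t)\le\frac{I+\log2}{2t^2m-\log2}\to0.$$
As $t$ is arbitrary, $\mathbb E[\varepsilon]\to1/2$. ∎

### B.2 Proof of Theorem 2

**Preliminaries.** Let $W=hm^\ell$. The following deterministic lemma is proved in Section B.3.

**Lemma 8.** *If $|G_\pm|=m/2+o(m)$ and $\Delta(\sigma)=o(W)$, then the output of Algorithm 1 has error $o(1)$.*

We condition on a vector $\sigma$ with $|\sum_v\sigma_v|\le m^{2/3}$, which holds w.h.p. In this proof, "monochromatic" and "even" refer to $\sigma$. By passing to subsequences, we may treat the direct and indirect cases separately.

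In each case, we show that $W/m\to\infty$. We also define counts $H_0(S)$ and $Z$, which do not depend on the adversary, and a number $\zeta=o(1)$, with the following properties.

- **(P1)** $H(S)\ge H_0(S)$ for monochromatic $S$. The sum of $(H(S)-H_0(S))_+$ over all other $S$ is at most $Z$, and $\mathbb E[Z]\le2\zeta W$.
- **(P2)** $\mathbb E[H_0(S)]$ lies in $[(1-\zeta)h,h]$ for monochromatic $S$, and in $[(1-\zeta)sh,sh]$ for even $S$.

**Direct case.** Take $H_0(\{u,v\})=A_{uv}$ and $Z=\zeta=0$. Then (P1) and (P2) hold for every monotone adversary, and $W/m=a\gamma f\to\infty$.

**Indirect case.** Here $\gamma\to0$. The choice of $f'$ gives
$$\gamma f'\le\gamma^{1/(2k)}\to0,\qquad\gamma^{k-1}f'^k=\min\{\gamma^{k-1}f^k,\gamma^{-1/2}\}\to\infty.$$
Apply the same subsampling coins to $A$ and to $\tilde A$. The green–red edges of the subsampled $A$ follow the model with parameter $f'$. The subsampled $\tilde A$ is obtained from it by deleting cross edges. We may thus assume that $f'=f$.

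Set $\zeta=mp\to0$. We have
$$W=\frac{N\zeta^k}2,\qquad \frac Wm\sim\frac{a^k\gamma^{k-1}f^k}2\to\infty.$$
For monochromatic $S$, let $H_0(S)$ count the pure red nodes with $O_w=S$. For other $S$, let it count all red nodes with $O_w=S$. Let $Z$ count the red nodes with $|O_w|>k$.

A pure node keeps its neighborhood. A node with $S_w=S$ has either $O_w=S$ or $|O_w|>k$. Moreover, $\mathbb E[Z]\le N\zeta^{k+1}=2\zeta W$. This proves (P1).

For even sets, (P2) follows from (2). For a monochromatic set $S$, the probability that $w$ is pure with $O_w=S$ lies between $(1-\zeta)p^k/2$ and $p^k/2$. This proves (P2).

**Concentration.** Fix weights $c_S\in[-3,3]$ that vanish unless $S$ is monochromatic or even. Then $\sum_Sc_SH_0(S)$ is a sum of independent variables, one per green pair or one per red node. Each is at most $3$ in absolute value, and by (P2) their total variance is at most $9W$. For $0<t\le1$, Bernstein's inequality gives
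$$\mathbb P\Big(\Big|\sum_Sc_S\big(H_0(S)-\mathbb E[H_0(S)]\big)\Big|>tW\Big)\le2e^{-t^2W/22}.\tag{4}$$

Since $W/m\to\infty$, we may take a union bound over the at most $2^{m+1}$ families $T(\sigma,\tau')$ and $T(\tau',\sigma)$. Also, $Z=o(W)$ w.h.p. by Markov's inequality. With (P1) and (P2), we obtain that w.h.p., for all $\tau'$ and all actions of the adversary,
$$H(T(\sigma,\tau'))\ge h|T(\sigma,\tau')|-o(W),\qquad H(T(\tau',\sigma))\le sh|T(\tau',\sigma)|+o(W).$$
Taking $\tau'=\sigma$ shows that $\Delta(\sigma)\ge0$. Thus $\Delta(\sigma)=o(W)$, and Lemma 8 applies. ∎

### B.3 Proof of Lemma 8

Let $T$ be either $T(\sigma,\hat\sigma)$ or $T(\hat\sigma,\sigma)$. One of the quantities $h|T|-H(T)$ and $H(T)-sh|T|$ is at most $\Delta(\sigma)$. The other is at most $\Delta(\hat\sigma)\le\Delta(\sigma)$. Adding them gives $(1-s)h|T|\le2\Delta(\sigma)$. Since $s<1$ is constant, both families have size $o(m^\ell)$.

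Consider the $2\times2$ table that counts the green nodes by $\sigma$ (rows) and by $\hat\sigma$ (columns). If both entries of a row were at least $tm$ for a fixed $t>0$, then $T(\sigma,\hat\sigma)$ would have size $\Omega(m^\ell)$. So the smaller entry of each row is $o(m)$. The same holds for columns, using $T(\hat\sigma,\sigma)$.

Each row therefore has an entry equal to $m/2+o(m)$, and these two entries lie in different columns. Hence $\hat\sigma$ agrees with $\sigma$ or with $-\sigma$ on all but $o(m)$ nodes. ∎

### B.4 Proof of Proposition 3

We combine the method of Guédon and Vershynin [8] with the usual monotonicity argument [5, 11]. The assumption on $a/b$ means that $\rho+\rho^2<1$. So $\ell\le3$, and every $\ell$-set is monochromatic or even. The program has polynomial size, and the identity matrix is strictly feasible.

We keep the notation of Section B.2. Let $d_S=g_S(\hat X)-g_S(\sigma\sigma^T)$. Then $d_S\in[-1,0]$ for monochromatic $S$, and $d_S\in[0,1]$ for even $S$. Since $\sigma\sigma^T$ is feasible, (P1) and (P2) give
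$$-1\le\sum_S\Big(H(S)-\frac{1+s}2h\Big)d_S\le Z+\zeta W+\sum_S\big(H_0(S)-\mathbb E[H_0(S)]\big)d_S-\frac{1-s}2h\sum_S|d_S|.\tag{5}$$

For $u<v$, let $D_{uv}=\sum_{S\ni u,v}(H_0(S)-\mathbb E[H_0(S)])$. The centered sum in (5) equals $2^{1-\ell}\sum_{u<v}D_{uv}(\hat X_{uv}-\sigma_u\sigma_v)$. By Grothendieck's inequality, every positive semidefinite $X$ with unit diagonal satisfies
$$\Big|\sum_{u<v}D_{uv}X_{uv}\Big|\le2\max_{x,y\in\{-1,1\}^m}\Big|\sum_{u<v}D_{uv}x_uy_v\Big|.$$
For fixed $x,y$, the sum on the right has the form in (4), with $c_S=\sum_{u<v,\ u,v\in S}x_uy_v$. A union bound over the $4^m$ pairs shows that the maximum is $o(W)$ w.h.p. Then (5) yields $\sum_S|d_S|=o(m^\ell)$.

We deduce that $\sum_{u,v}|\hat X_{uv}-\sigma_u\sigma_v|=o(m^2)$. For $\ell=2$ this is immediate. For $\ell=3$, a monochromatic triple satisfies $4|d_S|=\sum_{u<v,\ u,v\in S}(1-\hat X_{uv})$. Every pair with equal labels lies in $m/2+o(m)$ such triples, so these pairs contribute $o(m^2)$. A triple $S=\{u,v,z\}$ with $\sigma_u=\sigma_v\ne\sigma_z$ satisfies
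$$(1+\hat X_{uz})+(1+\hat X_{vz})=4d_S+(1-\hat X_{uv}).$$
Summing over these triples shows that pairs with different labels also contribute $o(m^2)$.

An entry of $\hat X$ with the wrong sign contributes at least $1$ to this total. Hence the signs of a random row have expected error $o(1)$. ∎

### B.5 Proof of Theorem 4

**Preliminaries.** The construction rests on the first lemma below, and the second is used to prove it. They are proved in Sections B.6 and B.7.

**Lemma 9.** *Let $\alpha>0$ and $\beta=\log\cosh\alpha$. There is a function $\varphi:\{1,2,\ldots\}^2\to[0,1]$, nondecreasing in its first argument, such that $\varphi(x,y)+\varphi(y,x)=1$ and*
$$\sum_{x\ge1}\frac{\alpha^x}{x!}\varphi(x,y)=e^\alpha\Big(\frac\beta\alpha\Big)^y\qquad\text{for all }y\ge1.\tag{6}$$

**Lemma 10.** *Let $E_j(x)=\sum_{i\ge j}x^i/i!$. For all $\alpha>0$ and $j\ge1$,*
$$E_j(\alpha)^2\le2e^\alpha E_j(\log\cosh\alpha),$$
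*with equality when $j=1$.*

We also use a theorem of Mossel, Neeman and Sly [13]. Consider the SBM on $m$ nodes with independent uniform labels and edge probabilities $a'/m$ and $b'/m$. If $a'+b'>2$ and $(a'-b')^2\le2(a'+b')$, then for distinct nodes $u,v$, the conditional probability that $\sigma_u=\sigma_v$ given the graph tends to $1/2$ in probability. Consequently, every estimator has $\mathbb E[(m^{-1}\sum_v\hat\sigma_v\sigma_v)^2]\to0$, and so $\mathbb E[\varepsilon]\to1/2$.

**Step 1. A Poisson representation.** Since $mp$ is bounded and $m\to\infty$, we have $p\to0$. Let $\tilde p=-\log(1-p)$ and $\tilde q=-\log(1-q)$. In this proof, we define $\alpha>0$, $\beta$ and the real number $M$ by
$$\frac{\log\cosh\alpha}\alpha=\frac{\tilde q}{\tilde p},\qquad\beta=\log\cosh\alpha,\qquad M=\frac\alpha{\tilde p}=\frac\beta{\tilde q}.$$
As $\tilde q/\tilde p\to b/a$, we have $\alpha\to ac^\star/2$. Hence $M/m\to c^\star/(2c)>1/2$, the limit being infinite if $c=0$. The event $\mathcal E=\{|G_+|\le M,\ |G_-|\le M\}$ therefore holds w.h.p. Outside $\mathcal E$ the adversary does nothing. Fix $\sigma$ in $\mathcal E$.

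Adjoin a dummy node to each of $G_+$ and $G_-$. Let $\lambda_\pm$ be the distribution that gives mass $1/M$ to each node of $G_\pm$, and the remaining mass to its dummy node.

The set $O_w$ of a red node with label $\xi$ can be generated as follows. Draw independent $X\sim\mathrm{Poisson}(\alpha)$ and $Y\sim\mathrm{Poisson}(\beta)$. Place $X$ independent points according to $\lambda_\xi$, and $Y$ according to $\lambda_{-\xi}$. Let $O_w$ be the set of green nodes that receive a point. Indeed, the numbers of points at the green nodes are then independent Poisson variables with means $\tilde p$ or $\tilde q$. They are positive with probability $p$ or $q$.

The adversary samples these points from their conditional law given the labels and $O_w$, independently for each $w$.

**Step 2. The added edges.** If $Y=0$, let $X'=X$. If $Y=y\ge1$, consider the distribution
$$\omega_y(x)=e^{-\alpha}\frac{\alpha^x}{x!}\Big(\frac\alpha\beta\Big)^y\varphi(x,y)\quad(x\ge1),\qquad\omega_y(0)=0.$$
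By (6), its total mass is one. Its density with respect to $\mathrm{Poisson}(\alpha)$ is nondecreasing, so it stochastically dominates $\mathrm{Poisson}(\alpha)$.

As $X$ is independent of $Y$, the adversary can use $(X,Y)$ and fresh randomness to draw $X'\ge X$ whose law given $Y=y$ is $\omega_y$. It then places $X'-X$ further independent points according to $\lambda_\xi$. The set $S_w$ consists of all green nodes that have received a point. This only adds edges between $w$ and nodes with the label of $w$.

**Step 3. The law of the output.** The pair $(X',Y)$ has the law
$$\mathbb P(X'=x,Y=y)=e^{-\alpha-\beta}\frac{\alpha^{x+y}}{x!\,y!}\times\begin{cases}1&\text{if }y=0,\\ 0&\text{if }x=0,\ y\ge1,\\ \varphi(x,y)&\text{if }x,y\ge1.\end{cases}$$
Let $N_\pm$ be the number of points placed according to $\lambda_\pm$. The label $\xi$ is uniform, so $(N_+,N_-)$ equals $(X',Y)$ or $(Y,X')$, each with probability $1/2$. Using $\varphi(x,y)+\varphi(y,x)=1$, we find that
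$$\mathbb P(N_+=x,N_-=y)=\frac12e^{-\alpha-\beta}\frac{\alpha^{x+y}}{x!\,y!}\qquad\text{for all }(x,y)\ne(0,0).$$
This law is a mixture of two independent $\mathrm{Poisson}(\alpha)$ variables and a point mass at $(0,0)$. The first component has weight
$$\frac{e^{\alpha-\beta}}2=\frac1{1+e^{-2\alpha}}<1.$$

Given $\xi$ and $(N_+,N_-)$, the points are independent with laws $\lambda_+$ and $\lambda_-$. In the first component, the green nodes thus receive independent $\mathrm{Poisson}(\tilde p)$ numbers of points, regardless of their labels.

So with probability $1/(1+e^{-2\alpha})$, the set $S_w$ contains each green node independently with probability $p$. Otherwise it is empty. This law does not depend on $\sigma$. Given $\sigma$, the sets $S_w$ are independent of each other and of the edges between green nodes.

**Step 4. The edges between green nodes.** By Step 3, the observations can be simulated from the subgraph induced by the green nodes. The joint law with $\sigma$ is then correct up to total variation distance $\mathbb P(\mathcal E^c)=o(1)$. This subgraph is an SBM on $m$ nodes with edge probabilities $a\gamma f/m$ and $b\gamma f/m$.

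From $e^{bc^\star/2}=\cosh(ac^\star/2)>\frac12e^{ac^\star/2}$, we get
$$c^\star<\frac{2\log2}{a-b}<c_0:=\frac{2(a+b)}{(a-b)^2}.$$
The constants $a'=ac_0$ and $b'=bc_0$ satisfy $(a'-b')^2=2(a'+b')$ and $a'+b'>2$. For large $n$, the green subgraph can be simulated from the SBM with these constants, by keeping each edge with probability $\gamma f/c_0$. The theorem of [13] now gives $\mathbb E[\varepsilon]\to1/2$. ∎

### B.6 Proof of Lemma 9

One can read $\varphi(x,y)$ as the probability that $x$ defeats $y$ in a tournament. The inequalities of Lemma 10 are then the analogue of Landau's conditions on score sequences [12]. For finite tournaments, it is known that prescribed mean scores can be realized by monotone paired-comparison models or their limits [1]. We need a weighted, countable version, and we prove it directly by a variational argument of the same type.

Let $z_x=\alpha^x/x!$ and
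$$d_j=e^\alpha E_j(\beta)-\tfrac12E_j(\alpha)^2.$$
By Lemma 10, $d_1=0$ and $d_j\ge0$. For $t=(t_2,t_3,\ldots)$ with entries in $[0,1]$, and for $1\le x\le y$, put
$$\varphi_t(x,y)=\frac12\prod_{x<i\le y}t_i,\qquad\varphi_t(y,x)=1-\varphi_t(x,y).$$
The two definitions agree when $x=y$. The function $\varphi_t$ is nondecreasing in its first argument. It remains to choose $t$ so that (6) holds.

With the convention $0\log0=0$, define
$$\Psi(t)=\sum_{j\ge2}d_j\log t_j-\sum_{1\le x<y}z_xz_y\,\varphi_t(x,y).$$
The domain is compact in the product topology. The first sum is upper semicontinuous, because its terms are upper semicontinuous and nonpositive. The second sum converges uniformly, so it is continuous. Since $\Psi(1,1,\ldots)$ is finite, $\Psi$ attains a finite maximum at some $t$. Write $\varphi=\varphi_t$, and let
$$D_j=\sum_{1\le x<j\le y}z_xz_y\,\varphi(x,y),$$
so that $D_1=0$.

For $j\ge2$, multiplying $t_j$ by $r>0$ changes $\Psi$ by $d_j\log r-(r-1)D_j$. This change is admissible for $r\le1$. If $t_j<1$, it is also admissible for $r$ slightly larger than $1$. Differentiating at $r=1$ gives
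$$d_j-D_j\ge0,\qquad\text{with equality if }t_j<1.\tag{7}$$

Let $u(y)=e^\alpha(\beta/\alpha)^y-\sum_{x\ge1}z_x\varphi(x,y)$ be the defect in (6). We have $\sum_{x,y\ge j}z_xz_y\varphi(x,y)=\frac12E_j(\alpha)^2$. Therefore
$$U_j:=\sum_{y\ge j}z_yu(y)=d_j-D_j.$$
Thus $U_1=0$ and $U_j\ge0$. Also $U_j\to0$, because $u$ is bounded.

Suppose that some $U_j$ is positive, and choose $j\ge2$ at which the sequence is largest. By (7), $t_j=1$, so $\varphi(x,j-1)=\varphi(x,j)$ for all $x$. Since $\beta<\alpha$, it follows that $u(j-1)>u(j)$. On the other hand, the choice of $j$ gives
$$z_{j-1}u(j-1)=U_{j-1}-U_j\le0,\qquad z_ju(j)=U_j-U_{j+1}\ge0.$$
This is a contradiction. Hence all $U_j$ vanish, so $u\equiv0$, which is (6). ∎

### B.7 Proof of Lemma 10

Let $P_j(\alpha)=\frac12e^{-\alpha}E_j(\alpha)^2$ and $Q_j(\alpha)=E_j(\log\cosh\alpha)$. We show by induction that $P_j\le Q_j$. For $j=1$, both functions equal $\cosh\alpha-1$.

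For $j\ge2$, both vanish at $0$. Using $E_j'=E_{j-1}$, we get
$$Q_j'=Q_{j-1}\tanh\alpha,\qquad P_j'=P_{j-1}\,(1-r_j^2),\qquad\text{where }r_j=1-\frac{E_j(\alpha)}{E_{j-1}(\alpha)}.$$
Since $j\ge2$,
$$\frac1{r_j}=\sum_{i\ge0}\frac{(j-1)!}{(j-1+i)!}\alpha^i\le\sum_{i\ge0}\frac{\alpha^i}{(i+1)!}=\frac{e^\alpha-1}\alpha.$$
Comparing Taylor coefficients shows that $\alpha^2\cosh\alpha\ge2(\cosh\alpha-1)$. Consequently,
$$r_j^2\ge\frac{\alpha^2}{(e^\alpha-1)^2}=\frac{\alpha^2e^{-\alpha}}{2(\cosh\alpha-1)}\ge\frac{e^{-\alpha}}{\cosh\alpha}=1-\tanh\alpha.$$
Thus $P_j'\le P_{j-1}\tanh\alpha\le Q_{j-1}\tanh\alpha=Q_j'$. Integrating from $0$ completes the induction. ∎

### B.8 Proof of Theorem 5

We first show that $\sigma$ is certified w.h.p., and then bound the size of the family. Here $\alpha=ac/2$ and $\beta=bc/2$, as in Section 4.2. Note that $m=o(N)$, because $\gamma=O(1/f)$.

**Step 1. The true labeling is certified.** Condition on a vector $\sigma$ with $|\sum_v\sigma_v|\le m^{2/3}$, which holds w.h.p. For large $n$, it is balanced. Let $R_j$ be the set of pure red nodes with $|O_w|=j$.

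The red nodes belong to $R_j$ independently, with a probability that tends to $\pi_j$. So w.h.p. $|R_j|\ge(1-\eta)\pi_jN$ for all $j\le L$. For a pure node $w$, every monotone adversary leaves
$$O_w\subset S_w\subset G_{\sigma_w}.$$
This proves (C1).

Condition (C2) is trivial for $j=0$. Let $1\le j\le L$, and let $\tau'$ be balanced and unrelated to $\sigma$. For $x,y\in\{-1,+1\}$, the number of green nodes with $\sigma_v=x$ and $\tau'_v=y$ is
$$\frac14\sum_v(1+x\sigma_v)(1+y\tau'_v)\le\frac m4\big(1+2\delta+o(1)\big).$$
For large $n$, each sign of $\tau'$ thus occupies at most a proportion $(1+3\delta)/2$ of each green cluster.

Condition further on the red labels and on the sets $R_j$. The sets $O_w$, $w\in R_j$, are then independent, and $O_w$ is a uniform $j$-subset of $G_{\sigma_w}$. By (1), it is $\tau'$-monochromatic with probability at most
$$2\Big(\frac{1+3\delta}2\Big)^j\le\Big(1+\frac\eta2\Big)\theta_j.$$
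By Hoeffding's inequality, the probability that more than $(1+\eta)\theta_j|R_j|$ of these sets are $\tau'$-monochromatic is $e^{-\Omega(N)}$. As $m=o(N)$, we may take a union bound over $j$ and the at most $2^m$ labelings $\tau'$.

Finally, if $S_w$ is $\tau'$-monochromatic, then so is its subset $O_w$. This proves (C2), on an event that does not depend on the adversary.

**Step 2. The family is small.** This step is deterministic. Let $\tau^1,\ldots,\tau^J$ be certified and pairwise unrelated, and let $(R^i_j)_{j\le L}$ certify $\tau^i$. Let $M_w$ be the number of indices $i$ for which $S_w$ is $\tau^i$-monochromatic.

By (C1) and disjointness, a red node $w$ belongs to at most $M_w$ of the sets $R^i_j$. Therefore
$$N\ge\sum_{i=1}^J\sum_{j=0}^L\sum_{w\in R^i_j}\frac1{M_w}.$$
By (C2), the average of $M_w$ over $R^i_j$ is at most $1+J(1+\eta)\theta_j$. Jensen's inequality and the size bound in (C1) now give
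$$1\ge\sum_{j=0}^L\frac{(1-\eta)\pi_j}{1/J+(1+\eta)\theta_j}.$$
By (1), the right-hand side has a limit greater than $1$ as $J\to\infty$. Hence $J\le J_0$, for a constant $J_0$ that depends only on $a,b,c$.

**Step 3. Conclusion.** Suppose that $\sigma$ is certified. By maximality, some member $\tau$ of the family satisfies $|\sum_v\tau_v\sigma_v|>\delta m$. Its error is at most $(1-\delta)/2$, and it is selected with probability at least $1/J_0$. Every labeling has error at most $1/2$. Thus
$$\mathbb E[\varepsilon]\le\frac12-\frac{\delta}{2J_0}+o(1),$$
uniformly over monotone adversaries. ∎
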